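# Restarted BFGS with Small Initial Curvature Attains the Optimal Rate on Non-Convex Functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the classical BFGS update accelerates non-convex minimization. We consider functions that are bounded below and have Lipschitz gradient and $L_2$-Lipschitz Hessian. The method is BFGS, restarted from the matrix $bI$, and its output is a least-squares combination of recent iterates. If $b\le\sqrt{L_2\epsilon}$, then with any Wolfe line search it finds a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-7/4})$ steps, independently of the dimension. With a simple interpolation line search the same bound holds for function and gradient evaluations, which is optimal. The method adapts to the Hessian spectrum: if the positive eigenvalues have bounded sum, the bound becomes $O(\epsilon^{-5/3})$. For an arbitrary fixed $b$ and small $\epsilon$, a strong Wolfe line search with tolerance of order $\epsilon^{1/7}$ gives $O(\epsilon^{-13/7})$ steps. Under periodic restarts some output rule is necessary, because the iterates themselves can require $\Omega(\epsilon^{-2})$ steps.

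## 1 Introduction

BFGS with a Wolfe line search is a standard method for smooth unconstrained minimization, and it is routinely applied to non-convex problems (Nocedal and Wright, 2006). Its global theory, which begins with Powell (1976), rests on convexity. Without convexity the method can cycle while its gradients stay bounded away from zero (Dai, 2002; Mascarenhas, 2004). Restarts restore convergence, since every restart inserts a gradient step. That argument, however, credits the quasi-Newton steps with no progress.

Methods designed for their worst-case guarantees have fared better. Carmon, Duchi, Hinder and Sidford (2017) showed that a monitored form of accelerated gradient descent improves the $O(\epsilon^{-2})$ complexity of gradient descent to $O(\epsilon^{-7/4}\log\frac1\epsilon)$ when the Hessian is Lipschitz. They pointed out that the methods favored in practice, such as L-BFGS, had no comparable guarantee. We prove one for restarted BFGS, with no proximal term, no damping of the update and no negative curvature step.

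### 1.1 Problem setting

Throughout, $f:\mathbb R^d\to\mathbb R$ is twice differentiable and satisfies
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|,\qquad f(x_{\rm init})-\inf f\le\Delta,$$
with $L_2>0$. When a statement involves $L_1$, it also assumes $\nabla^2f\preceq L_1I$. This holds if the gradient is $L_1$-Lipschitz. We seek an *$\epsilon$-stationary* point, meaning one with $\|\nabla f(x)\|\le\epsilon$.

A *cycle* of BFGS starts from a point $x_0$ and the matrix $B_0=bI$, where $b>0$. Writing $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, it iterates
$$s_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{1}$$
The step size $\alpha_k>0$ satisfies the *Wolfe conditions* with constants $c_1,c_2\in(0,1)$ if
$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k\qquad\text{and}\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k.\tag{2}$$
Such steps always exist when $c_1<c_2$. The *strong* Wolfe conditions additionally require $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$.

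### 1.2 Our contributions

**BFGS monitors stationarity.** The scalar
$$\gamma_k=\Big(\frac1b\sum_{j\le k}\frac1{g_j^TB_j^{-1}g_j}\Big)^{-1/2}\tag{3}$$
is available at no extra cost. In Section 2 we show that, for every function, an explicit affine combination of $g_0,\dots,g_k$ has norm at most $\sqrt2\gamma_k$. Our output is the same combination of the iterates. It never influences the trajectory.

**The optimal rate with any Wolfe line search.** In Section 3 we prove that for $b\le\sqrt{L_2\epsilon}$ and small $\epsilon$, restarted BFGS needs
$$O\big(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\big)$$
steps, where the constant depends only on $c_1$ and $c_2$. A small initial matrix makes the steps nearly conjugate even when the line search is crude. As a result, until the function has decreased appreciably or $\gamma_k$ is small, the Hessian is positive definite on the span of the steps. The same run adapts to the Hessian spectrum without being given any information about it.

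**Acceleration for every fixed initial matrix $bI$.** In Section 4 we allow any fixed $b$, such as the common default $b=1$. Our conjugacy estimate then no longer applies, and we replace it with a stability property of the secant equations. For small $\epsilon$, and with a line search tolerance $c_2$ of order $\epsilon^{1/7}$, we obtain $O(\epsilon^{-13/7})$ steps.

### 1.3 Related work

The rate $\tilde O(\epsilon^{-7/4})$ was obtained with Hessian-vector products by Agarwal et al. (2017) and Carmon et al. (2018), and with gradients alone by Carmon et al. (2017). Li and Lin (2023) removed the logarithm, and Marumo and Takeda (2023) gave a parameter-free method. We borrow the outer argument of these last two papers: a cycle either lowers $f$, or stays in a small ball where a combination of its iterates is nearly stationary. The same exponent is known for Newton-CG (Royer et al., 2020) and for gradient descent with special step sizes (He and Jiang, 2026).

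Zhou (2026) proved that, for small $\epsilon$ and large dimension, deterministic first-order methods need $\Omega(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ evaluations. Zhang et al. (2026) extended this to randomized methods.

Existing non-convex guarantees for quasi-Newton methods typically alter the update. Li and Fukushima (2001) modify the secant vector to obtain convergence. Jiang et al. (2024) replace the update by an online learning procedure and obtain $O(d^{1/4}\epsilon^{-13/8})$. Purpose-built methods can also exploit low dimension (Adil et al., 2025) or spectral decay (Liu et al., 2023).

For the classical update (1), global complexity bounds are known in convex settings (Jin et al., 2024; Ding et al., 2026), and Tyurin et al. (2026) report an accelerated bound for a structured class of objectives. We know of no earlier bound for this update that improves on the exponent $2$ for general non-convex functions with Lipschitz Hessian.

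Our output rule is a form of regularized Anderson extrapolation (Anderson, 1965; Scieur et al., 2016). The effect of the initial matrix on conjugacy was studied for quadratics by Powell (1987). Section 4 uses the fact that BFGS preserves matrix inequalities, in the manner of Rodomanov and Nesterov (2022).

### 1.4 Preliminaries and notation

For a symmetric matrix $M$ we write $M[v]=v^TMv$. We let $\lambda_q(M)$ be its $q$th largest eigenvalue, with $\lambda_q(M)=-\infty$ for $q>d$. We use two standard consequences of the Lipschitz Hessian:
$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac{L_2}2\|s\|^2,\tag{4}$$
$$\big|f(x+s)-f(x)-\tfrac12(\nabla f(x)+\nabla f(x+s))^Ts\big|\le\tfrac{L_2}{12}\|s\|^3.\tag{5}$$

Within a cycle, we set $H_k=B_k^{-1}$ and
$$t_k=-g_k^Ts_k,\qquad\tau_k=y_k^Ts_k,\qquad w_k=\frac1{H_k[g_k]},\qquad p_k=w_kH_kg_k.$$
Thus $g_k^Tp_k=1$, $s_k=-t_kp_k$ and $B_k[p_k]=w_k$. The Wolfe conditions read
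$$f(x_k)-f(x_{k+1})\ge c_1t_k,\qquad\tau_k\ge(1-c_2)t_k.\tag{6}$$
In particular $\tau_k>0$, so every $B_k$ is positive definite. We also define
$$W_k=\sum_{j\le k}w_j=\frac b{\gamma_k^2},\qquad T_k=\sum_{j<k}\tau_j,\qquad Y_k[v]=\sum_{j<k}\frac{(y_j^Tv)^2}{\tau_j}.$$
For a coefficient vector $z=(z_0,\dots,z_{k-1})$, we write
$$s(z)=\sum_jz_js_j,\qquad y(z)=\sum_jz_jy_j,\qquad|z|^2=\sum_j\tau_jz_j^2,\qquad\ell(z)=\sum_j|z_j|\,\|s_j\|.$$

## 2 Algorithm components

### 2.1 BFGS as a stationarity monitor

Since $B_ks_k$ is parallel to $g_k$, the update (1) can be written as
$$B_{k+1}=\tilde B_k+\frac{y_ky_k^T}{\tau_k},\qquad\text{where }\tilde B_k=B_k-w_kg_kg_k^T.$$
Expanding the square gives $\tilde B_k[v]=B_k[v-(g_k^Tv)p_k]$. Hence $\tilde B_k\succeq0$ and $\tilde B_kp_k=0$. Summing the updates, we obtain for every $v$
$$\tilde B_k[v]+\sum_{j\le k}w_j(g_j^Tv)^2=b\|v\|^2+Y_k[v].\tag{7}$$
The Cauchy–Schwarz inequality also gives
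$$|g_i^Tv-g_j^Tv|\le\sqrt{T_kY_k[v]}\qquad\text{for all }i,j\le k.\tag{8}$$

We define the *candidate* $\bar x_k=x_0+s(z)$, where $z\in\mathbb R^k$ minimizes
$$\|g_0+y(z)\|^2+\mu_k|z|^2,\qquad\mu_k=\frac b{1+W_kT_k}.\tag{9}$$
This least-squares problem involves only quantities that the cycle has already computed.

**Proposition 1.** *The minimizer of (9) satisfies $\|g_0+y(z)\|\le\sqrt2\gamma_k$ and $|z|^2\le2(T_k+1/W_k)$.*

*Proof.* By (8), $(g_0^Tv)^2\le2(g_j^Tv)^2+2T_kY_k[v]$. Multiply by $w_j$, sum over $j\le k$ and apply (7) to get
$$W_k(g_0^Tv)^2\le2b\big(\|v\|^2+Y_k[v]/\mu_k\big).$$
Take $v=g_0+y(z)$, and let $V$ be the minimum value in (9). The optimality conditions are $y_j^Tv=-\mu_k\tau_jz_j$. They imply both $g_0^Tv=V$ and $\|v\|^2+Y_k[v]/\mu_k=V$. Therefore $V\le2b/W_k=2\gamma_k^2$, which gives both claims. ∎

To pass from this combination of gradients to the gradient at $\bar x_k$, let $A=\nabla^2f(x_0)$ and $R=\sum_{j<k}\|s_j\|$. Every step lies within distance $R$ of $x_0$, so
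$$\|y_j-As_j\|\le L_2R\,\|s_j\|\qquad(j<k).\tag{10}$$
Combining (4), (10) and Proposition 1 yields
$$\|\nabla f(\bar x_k)\|\le\sqrt2\gamma_k+L_2R\,\ell(z)+\tfrac{L_2}2\ell(z)^2.\tag{11}$$

### 2.2 Controlling the search directions

The bound (11) is useful only when the steps are short. This is the main obstacle in the non-convex case, where a long step along a nearly flat direction may gain almost nothing. The next lemma rules out such steps while $W_kT_k$ is small and $\gamma_k$ is not. Like Proposition 1, it uses no smoothness or convexity.

**Lemma 1.** *If $W_kT_k\le1/4$, then*
$$\|p_k\|\le2/\gamma_k,\qquad Y_k[p_k]\le4W_k,\qquad|g_j^Tp_k|\le2\quad(j\le k).$$
*If also $k\ge1$, then $u_k=p_k-(g_{k-1}^Tp_k)p_{k-1}$ satisfies $b\|u_k\|^2\le w_k$.*

*Proof.* Let $Z=b\|p_k\|^2+Y_k[p_k]$. By (7), $Z=\sum_{j\le k}w_j(g_j^Tp_k)^2$. By (8), $|g_j^Tp_k|\le1+\sqrt{T_kZ}$. Hence
$$\sqrt Z\le\sqrt{W_k}+\sqrt{W_kT_k}\sqrt Z\le\sqrt{W_k}+\tfrac12\sqrt Z.$$
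So $Z\le4W_k$, and the first three claims follow.

For the last claim, note that $g_{k-1}^Tu_k=0$. Applying (7) and (8) at index $k-1$ gives
$$w_k=B_k[p_k]\ge\tilde B_{k-1}[p_k]=\tilde B_{k-1}[u_k]\ge b\|u_k\|^2+(1-W_{k-1}T_{k-1})Y_{k-1}[u_k]\ge b\|u_k\|^2.\qquad∎$$

### 2.3 Restarts

We consider two restart rules. Restarting *by count* fires when $k=K$. Restarting *by decrease* fires when $f(x_k)\le f(x_0)-\Gamma$. Under the second rule, the step that triggers a restart is exempt from the Wolfe conditions, since its update is discarded.

> **Algorithm 1 (Restarted BFGS).** Set $x_0\leftarrow x_{\rm init}$. Begin each cycle with $B_0=bI$, and for $k=0,1,\dots$:
> 1. If $\|g_k\|\le\epsilon$, return $x_k$.
> 2. If the restart rule fires, set $x_0\leftarrow x_k$ and begin a new cycle.
> 3. If $k$ is the first index of the cycle with $\gamma_k\le\epsilon/2$, and $\|\nabla f(\bar x_k)\|\le\epsilon$, return $\bar x_k$.
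> 4. Take the BFGS step (1).

Given $\Gamma>0$, we call an index $n$ of a cycle *quiet* if
$$f(x_n)>f(x_0)-\Gamma\qquad\text{and}\qquad\gamma_k>\epsilon/2\ \text{ for all }k<n.$$
The quiet indices form an initial segment that contains $0$. Both of our theorems follow from the next lemma.

**Lemma 2.** *Suppose that in every cycle*

* *(i) every quiet index is smaller than $K$, and*
* *(ii) if $n$ is quiet and $\gamma_n\le\epsilon/2$, then $\|\nabla f(\bar x_n)\|\le\epsilon$.*

*Then under either restart rule, Algorithm 1 returns an $\epsilon$-stationary point within $K(1+\Delta/\Gamma)$ steps.*

*Proof.* Let $n<K$ be the last quiet index of a cycle. Neither rule fires at or before $n$. If the algorithm has not returned by index $n$, then $\gamma_n>\epsilon/2$ by (ii). Since $n+1$ is not quiet, it follows that $f(x_{n+1})\le f(x_0)-\Gamma$. Thus every cycle has at most $K$ steps, and every cycle except the last lowers $f$ by at least $\Gamma$. ∎

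### 2.4 An inexpensive line search

Our theorems hold for every line search that meets their Wolfe conditions. To count evaluations, we use the following one.

**Lemma 3.** *Let $\phi(t)=f(x_k-tp_k)$ and $\bar t=4\Gamma$, and suppose that $L_2\|p_k\|^3\bar t^2\le1/4$. Then either $\phi(\bar t)\le\phi(0)-\Gamma$, or the following holds. Set*
$$h=\frac{2(\phi(\bar t)-\phi(0)+\bar t)}{\bar t^2},\qquad t^{(0)}=0,\qquad t^{(i+1)}=t^{(i)}-\frac{\phi'(t^{(i)})}h.$$
*For every $i\ge1$, the step $-t^{(i)}p_k$ satisfies the strong Wolfe conditions with $c_1=1/4$ and $c_2=6^{-i}$.*

*Proof.* We have $\phi'(0)=-1$. If $\phi(\bar t)>\phi(0)-\bar t/4$, then $h>3/(2\bar t)$. By Taylor's theorem, $h$ is a value of $\phi''$ on $[0,\bar t]$. Therefore, on that interval,
$$|\phi''-h|\le L_2\|p_k\|^3\bar t\le h/6.$$
By induction, $|t^{(i)}-1/h|\le\frac1h\sum_{1\le l<i}6^{-l}\le\frac1{5h}$ for $i\ge1$. So the iterates stay in $[0,\bar t]$, and $|\phi'(t^{(i)})|\le6^{-i}$. Finally, for $0\le t\le\frac6{5h}$ we have $\phi(t)-\phi(0)\le-t+\frac7{12}ht^2\le-\frac3{10}t$. ∎

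The choice $i=1$ is ordinary quadratic interpolation.

## 3 The optimal rate for non-convex functions

For $\sigma>0$, define the effective dimension
$$q_\sigma=\min\big\{q\ge1:\ \lambda_q(\nabla^2f(x))\le\sigma q^2\text{ for all }x\big\}.$$
Clearly $q_\sigma\le\lceil\sqrt{L_1/\sigma}\rceil$. Throughout this section the steps satisfy (2), and
$$\sigma\ge\max\{b,\sqrt{L_2\epsilon}\},\qquad\Gamma=\frac{c_1(1-c_2)\,\epsilon^2}{400\,\sigma}.\tag{12}$$
The central lemma shows that a quiet cycle explores only directions of positive curvature. As before, $A=\nabla^2f(x_0)$.

**Lemma 4.** *Let $n$ be quiet. Every $k\le n$ with $\gamma_k>\epsilon/2$ satisfies $W_kT_k\le1/4$ and $\|p_k\|\le4/\epsilon$. Moreover, for every $z\in\mathbb R^n$,*
$$A[s(z)]\ge\tfrac12|z|^2\qquad\text{and}\qquad s(z)^Ty(z)\ge\tfrac12|z|^2.\tag{13}$$

*Proof.* By (6), $\sum_{k<n}t_k\le\Gamma/c_1$ and $t_k^2/\tau_k\le t_k/(1-c_2)$. Hence
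$$\sum_{k<n}t_k\le\frac{\epsilon^2}{400\sigma}\qquad\text{and}\qquad\sum_{k<n}\frac{t_k^2}{\tau_k}\le\frac{\epsilon^2}{400\sigma}.\tag{14}$$

We prove the first claim by induction on $k$, together with the bound $\tau_k\le3t_k$ for $k<n$. Suppose $\tau_j\le3t_j$ for all $j<k$. Since $W_k\le4b/\epsilon^2$, we get $W_kT_k\le12/400$. Lemma 1 then gives $\|p_k\|\le4/\epsilon$. If $k<n$, it follows that $\|s_k\|\le4t_k/\epsilon\le\epsilon/(100\sigma)$. Because the step does not increase $f$, inequality (5) yields
$$\tau_k\le2t_k+\frac{L_2}6\|s_k\|^3\le2t_k+\frac{4L_2\epsilon}{6\cdot10^4\sigma^2}\,t_k\le3t_k.$$
This completes the induction.

Let $R=\sum_{k<n}\|s_k\|$. From (14), the bound $\|s_k\|\le4t_k/\epsilon$ and the Cauchy–Schwarz inequality, we obtain
$$L_2R\le\frac\sigma{100},\qquad\sum_k|z_k|t_k\le\frac{\epsilon\,|z|}{20\sqrt\sigma},\qquad\ell(z)\le\frac{|z|}{5\sqrt\sigma}.\tag{15}$$
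Now expand $A[s(z)]=\sum_kz_k^2s_k^TAs_k+2\sum_{j<k}z_jz_ks_k^TAs_j$, and replace each vector $As_j$ by $y_j$. By (10), the total error is at most $L_2R\,\ell(z)^2\le|z|^2/2500$. The diagonal terms become $|z|^2$.

For the other terms, Lemma 1 gives $Y_k[p_k]\le16b/\epsilon^2$. Therefore
$$2\Big|\sum_kz_kt_k\sum_{j<k}z_j\,y_j^Tp_k\Big|\le2\sum_k|z_k|t_k\,|z|\sqrt{Y_k[p_k]}\le2\cdot\frac{\epsilon}{20\sqrt\sigma}\cdot\frac{4\sqrt b}\epsilon\,|z|^2\le\frac25|z|^2.$$
So $A[s(z)]\ge(\frac35-\frac1{2500})|z|^2$. By (10), $s(z)^Ty(z)$ differs from $A[s(z)]$ by at most another $|z|^2/2500$. ∎

The first inequality in (13) limits how long a cycle can stay quiet.

**Lemma 5.** *If $n$ is quiet and $n\ge6q$ for an integer $q\ge1$, then $\lambda_q(A)\ge50\sigma q^2$. Consequently $n<6q_\sigma$.*

*Proof.* There are at least $3q$ odd indices below $n$. By (14), at most $q$ of them have $t_k^2/\tau_k>\epsilon^2/(400\sigma q)$. Choose a set $J$ of $2q$ of the others. For $a\in\mathbb R^J$, let $v(a)=\sum_{k\in J}a_ku_k$, with $u_k$ as in Lemma 1.

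Each $u_k$ is $p_k$ plus a multiple of $p_{k-1}$, and $k-1$ is even. Hence $v(a)=s(z)$ for a vector $z$ with $z_k=-a_k/t_k$ for all $k\in J$. By (13),
$$A[v(a)]\ge\frac12\sum_{k\in J}\frac{\tau_k}{t_k^2}a_k^2\ge\frac{200\sigma q}{\epsilon^2}\|a\|^2.$$
In particular, the map $a\mapsto v(a)$ is injective.

By Lemma 1, the Gram matrix of $(u_k)_{k\in J}$ has trace at most $W_{n-1}/b\le4/\epsilon^2$. At least $q$ of its $2q$ eigenvalues are therefore at most $4/(q\epsilon^2)$. On the span of the corresponding eigenvectors we have $\|v(a)\|^2\le4\|a\|^2/(q\epsilon^2)$, and so $A[v(a)]\ge50\sigma q^2\|v(a)\|^2$. The Courant–Fischer theorem gives the claim. ∎

The second inequality in (13) keeps the candidate close to $x_0$.

**Lemma 6.** *If $n$ is quiet and $\gamma_n\le\epsilon/2$, then $\|\bar x_n-x_0\|\le\epsilon/(10\sigma)$ and $\|\nabla f(\bar x_n)\|\le\epsilon$.*

*Proof.* Let $z$ minimize (9), and set $\bar g=g_0+y(z)$. Proposition 1 gives $\|\bar g\|\le\epsilon/\sqrt2$. For $k<n$, Lemmas 1 and 4 then give $|p_k^T\bar g|\le3$ and $|p_k^Tg_0|\le2$. By (13) and (15),
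$$\tfrac12|z|^2\le s(z)^T(\bar g-g_0)\le5\sum_k|z_k|t_k\le\frac{\epsilon\,|z|}{4\sqrt\sigma}.$$
So $|z|\le\epsilon/(2\sqrt\sigma)$, and $\ell(z)\le\epsilon/(10\sigma)$ by (15). Substituting into (11) gives
$$\|\nabla f(\bar x_n)\|\le\frac\epsilon{\sqrt2}+\frac\epsilon{1000}+\frac\epsilon{200}\le\epsilon.\qquad∎$$

**Theorem 1.** *Let $f$ have $L_2$-Lipschitz Hessian, let $\sigma$ and $\Gamma$ satisfy (12), and let $K\ge6q_\sigma$ be an integer. With any Wolfe line search and either restart rule, Algorithm 1 returns an $\epsilon$-stationary point within*
$$K\Big(1+\frac{400\,\sigma\Delta}{c_1(1-c_2)\,\epsilon^2}\Big)\tag{16}$$
*steps.*

*In particular, suppose that $\nabla^2f\preceq L_1I$, $b\le\sqrt{L_2\epsilon}$ and $\epsilon\le\min\{L_1^2/L_2,\ \Delta^{2/3}L_2^{1/3}\}$. Then with $\sigma=\sqrt{L_2\epsilon}$ and $K=6\lceil\sqrt{L_1/\sigma}\rceil$, the number of steps is at most*
$$\frac{5000}{c_1(1-c_2)}\cdot\frac{\Delta L_1^{1/2}L_2^{1/4}}{\epsilon^{7/4}}.\tag{17}$$

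*With restarts by decrease, $c_1=1/4$ and $c_2=1/2$, each step can be carried out with two function evaluations and one gradient evaluation. At most one candidate is tested in the entire run.*

*Proof.* Lemmas 5 and 6 verify the hypotheses of Lemma 2, which gives (16). The conditions on $\epsilon$ imply $K\le12\sqrt{L_1/\sigma}$ and $\sigma\Delta/\epsilon^2\ge1$, which gives (17).

Under restarts by decrease, line 3 is reached only at quiet indices. The first candidate tested is therefore returned, by Lemma 6. Every step is thus taken from a quiet index $k$ with $\gamma_k>\epsilon/2$. At such an index, Lemma 4 gives $\|p_k\|\le4/\epsilon$, using only the earlier steps. It follows that $L_2\|p_k\|^3(4\Gamma)^2\le10^{-4}$. Lemma 3 with $i=1$ then provides either a Wolfe step or a step that ends the cycle. ∎

The resulting evaluation count matches the lower bound of Zhou (2026), in $\Delta$, $L_1$, $L_2$ and $\epsilon$. We add three consequences.

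**(1) Adaptation to the spectrum.** Restarting by decrease does not use $K$, so (16) holds with $K=6q_\sigma$ even when $q_\sigma$ is unknown. Take $b\le\sigma=\sqrt{L_2\epsilon}$.

* If every Hessian has at most $r$ eigenvalues above some $\lambda\ge0$, then $q_\sigma\le\max\{r+1,\lceil\sqrt{\lambda/\sigma}\rceil\}$. The size of those $r$ eigenvalues does not enter the bound.
* If the positive eigenvalues of every Hessian sum to at most $\Lambda$, then $q_\sigma\le\lceil(\Lambda/\sigma)^{1/3}\rceil$. For small $\epsilon$, the method then needs $O(\Delta\Lambda^{1/3}L_2^{1/3}\epsilon^{-5/3})$ evaluations.

**(2) Memory.** A cycle of $K$ steps coincides with L-BFGS with memory $K$ and fixed initial matrix $bI$, so no $d\times d$ matrix is needed. Suppose we restart every $K=6q$ steps, and $L_1/q^2\ge\max\{b,\sqrt{L_2\epsilon}\}$. Taking $\sigma=L_1/q^2$ in (16) gives $O(K+\Delta L_1/(K\epsilon^2))$ steps. In this range the improvement over the gradient descent bound is proportional to the memory.

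**(3) A schedule with no problem parameters.** Let the $m$th cycle use $b=m^{-1/3}$ and run for $\lceil m^{1/6}\rceil$ steps. Then for every $\epsilon\le1$ the method needs $O(\epsilon^{-7/4})$ steps, with a constant depending on $\Delta,L_1,L_2,c_1,c_2$.

To see this, set $\sigma=\sqrt{L_2\epsilon}$ and $M=\lceil C\epsilon^{-3/2}\rceil$. For $C$ large enough, $M\Gamma>\Delta$, and all cycles with $m>M$ have $b\le\sigma$ and length at least $6q_\sigma$. By the proof of Lemma 2, the method returns within $2M$ cycles. These contain $O(M^{7/6})$ steps.

## 4 Arbitrary initial curvature

If $b$ stays fixed as $\epsilon\to0$, Theorem 1 gives only the exponent $2$. To do better we must follow a cycle past the point where $W_kT_k$ exceeds a constant, where Lemma 1 no longer applies. We show that with an accurate line search, the directions grow only polynomially in this regime.

Throughout this section $\nabla^2f\preceq L_1I$, and we set
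$$\bar L=\max\{b,L_1\},\qquad Q=\frac15\Big(\frac{\bar L^2}{L_2\epsilon}\Big)^{1/7},\qquad S=\frac{Q^2\epsilon^2}{\bar L},\qquad P=\frac{18Q}\epsilon,\qquad\Gamma=c_1S.\tag{18}$$
We assume that $Q^2\ge\bar L/b$, so in particular $Q\ge1$. We also assume that the steps satisfy the strong Wolfe conditions with $c_2\le1/(40Q)$. Then
$$L_2P^3S^2=\frac{18^3}{5^7}<\frac1{10}.\tag{19}$$
Writing $\theta_k=g_{k+1}^Tp_k$, we have $|\theta_k|\le c_2$ and $\tau_k=(1-\theta_k)t_k\in[t_k/2,\,2t_k]$. For quiet $n$ we have $\sum_{k<n}t_k\le S$.

### 4.1 Stability of the secant equations

We first need a counterpart of (7) for the inverse matrices. For a vector $e$, let $\pi_k=e^Tp_k$ and $\tilde H_k[e]=H_k[e-\pi_kg_k]$. Since $g_k^TH_k(e-\pi_kg_k)=0$, every scalar $\pi$ satisfies
$$H_k[e-\pi g_k]=\tilde H_k[e]+(\pi-\pi_k)^2/w_k.\tag{20}$$
The inverse form of (1) is
$$H_{k+1}[e']=H_k\big[e'-y_k\,s_k^Te'/\tau_k\big]+(s_k^Te')^2/\tau_k.$$
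Take $e'=e-\pi_kg_{k+1}$, for which $s_k^Te'=-\pi_k\tau_k$. The right side becomes $\tilde H_k[e]+\tau_k\pi_k^2$. Applying (20) to the left side gives
$$\tilde H_{k+1}[e]=\tilde H_k[e]+\tau_k\pi_k^2-(\pi_{k+1}-\pi_k)^2/w_{k+1}.\tag{21}$$

The proof of the next lemma tracks the error in the long secant equation $B_i(x_i-x_j)=g_i-g_j$. We discard the component of this error along $g_i$. What remains can grow only through variation of the Hessian and inexactness of the line search.

**Lemma 7.** *Let $n$ be quiet, and let $k\le n$ satisfy $\gamma_k>\epsilon/2$. Then $|g_j^Tp_k|\le9Q$ for all $j\le k$, and $\|p_k\|\le P$.*

*Proof.* By (7), the first claim implies $b\|p_k\|^2\le81Q^2W_k$, and hence the second. We prove the first by induction on $k$. It is trivial for $j=k$, so fix $j<k$. Note that $W_kS\le4Q^2$.

For $j\le i\le k$, define
$$v_i=x_i-x_j,\qquad a_i=g_i^Tv_i,\qquad\pi_i=g_j^Tp_i,\qquad\zeta_i=a_i\pi_i+\sum_{l=j}^{i-1}t_l\pi_l.$$
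Then $\zeta_i=-(g_j-\pi_ig_i)^T(v_i-a_ip_i)$, and therefore
$$F_i:=\tilde B_i[v_i]+\tilde H_i[g_j]-2\zeta_i=H_i\big[B_i(v_i-a_ip_i)+g_j-\pi_ig_i\big]\ge0.$$
Also $F_j=0$.

Let $\chi_i=y_i^Tv_{i+1}=a_{i+1}-a_i+t_i$. Using $\tilde B_is_i=0$, we find
$$\tilde B_{i+1}[v_{i+1}]-\tilde B_i[v_i]=\frac{\chi_i^2}{\tau_i}-w_{i+1}a_{i+1}^2,\qquad\zeta_{i+1}-\zeta_i=\pi_i\chi_i+a_{i+1}(\pi_{i+1}-\pi_i).$$
Together with (21), these combine into two perfect squares:
$$F_{i+1}-F_i=\frac{(\chi_i-\tau_i\pi_i)^2}{\tau_i}-\frac{\rho_{i+1}^2}{w_{i+1}},\qquad\text{where }\rho_i=\pi_i-\pi_{i-1}+w_ia_i.\tag{22}$$

We now bound the positive term in (22) for $i<k$. Let
$$\omega_i=y_i^Tv_{i+1}-s_i^T(g_{i+1}-g_j)=\chi_i+t_i\theta_i-t_i\pi_i.$$
This equals $s_i^T(A'-A'')v_{i+1}$, where $A'$ and $A''$ are the averages of the Hessian over the segments $[x_i,x_{i+1}]$ and $[x_j,x_{i+1}]$. By the induction hypothesis, the path from $x_0$ to $x_k$ has length at most $PS$. So (19) gives $|\omega_i|\le L_2P^3S^2t_i\le t_i/4$. The induction hypothesis also gives $|\theta_i(\pi_i-1)|\le1/4$. Hence
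$$|\chi_i-\tau_i\pi_i|=|\omega_i+t_i\theta_i(\pi_i-1)|\le t_i/2,$$
and the positive term in (22) is at most $t_i$.

Summing (22) and using $F_k\ge0$, we conclude that $F_i\le S$ for all $j\le i\le k$, and that $\sum_{j<i\le k}\rho_i^2/w_i\le S$. Consequently
$$\zeta_i\ge-\frac{F_i}2\ge-\frac S2\qquad\text{and}\qquad\sum_{j<i\le k}|\rho_i|\le\sqrt{W_kS}\le2Q.$$

Next, substitute $t_l\pi_l=a_{l+1}-a_l+(1+\theta_l)t_l-\omega_l$ into the definition of $\zeta_i$. Since $a_j=0$, this gives
$$\zeta_i=a_i(1+\pi_i)+\sum_{l=j}^{i-1}\big((1+\theta_l)t_l-\omega_l\big)\le a_i(1+\pi_i)+2S.$$
Thus $-a_i(1+\pi_i)\le\frac52S$. For $j<i\le k$ it follows that
$$(1+\pi_i)^2-(1+\pi_{i-1})^2\le2(1+\pi_i)(\pi_i-\pi_{i-1})=2(1+\pi_i)(\rho_i-w_ia_i)\le2|1+\pi_i|\,|\rho_i|+5Sw_i.$$
Let $U=\max_{j\le i\le k}|1+\pi_i|$. Summing and using $\pi_j=1$, we obtain $U^2\le4+4QU+20Q^2$. Since $Q\ge1$, this forces $U\le8Q$. Therefore $|\pi_k|\le9Q$. ∎

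### 4.2 Bounding the length of a quiet cycle

**Lemma 8.** *Every quiet index $n$ satisfies $n<4Q$.*

*Proof.* We may assume $n\ge1$. For $k<n$, let $A_k$ be the average of the Hessian over $[x_k,x_{k+1}]$, so that $y_k=A_ks_k$. Let $m_k$ be the least number, at least $1$, with $A_k\preceq m_kB_k$. Set $m=\max_{k<n}m_k$. Then $m_0\le\bar L/b$. Evaluating both forms at $p_k$ gives $\tau_k/t_k^2\le mw_k$, so
$$1/w_k\le2mt_k.\tag{23}$$

We claim that $A_k\preceq m_kB_{k+1}$. Indeed, $A_k[s_k]=\tau_k>0$, so for every $v$,
$$A_k[v]-\frac{(y_k^Tv)^2}{\tau_k}=\min_{\beta\in\mathbb R}A_k[v+\beta s_k]\le m_kB_k[v-(g_k^Tv)p_k]=m_k\tilde B_k[v].$$
The claim follows because $m_k\ge1$. For $1\le k<n$, it implies
$$m_k\le m_{k-1}+\|A_k-A_{k-1}\|\,\|H_k\|.$$

We bound the two norms. First, $\|A_k-A_{k-1}\|\le\frac{L_2}2(\|s_{k-1}\|+\|s_k\|)$, and by Lemma 7 these terms sum to at most $L_2PS$. Second, by (20), (21), (23) and Lemma 7,
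$$\|H_k\|\le\frac1b+P^2\sum_{i<k}\tau_i+\frac{P^2}{w_k}\le\frac1b+2mP^2S.$$
Since $P^2S\ge1/\bar L$, inequality (19) gives $L_2PS\le\bar L/10$. Altogether,
$$m\le\frac{\bar L}b+\frac{\bar L}{10b}+\frac m5,$$
so $m\le2\bar L/b$. Finally, by (23) and the Cauchy–Schwarz inequality,
$$\frac{4b}{\epsilon^2}>W_{n-1}\ge\frac b{4\bar L}\sum_{k<n}\frac1{t_k}\ge\frac{b\,n^2}{4\bar LS}=\frac{b\,n^2}{4Q^2\epsilon^2}.\qquad∎$$

### 4.3 An accelerated rate for fixed $b$

**Theorem 2.** *Let $f$ have $L_2$-Lipschitz Hessian with $\nabla^2f\preceq L_1I$, and let $b>0$. Define $\bar L$, $Q$ and $\Gamma$ by (18), and set $K=\lceil4Q\rceil$. Suppose $\epsilon$ is small enough that $Q^2\ge\bar L/b$, and that the steps satisfy the strong Wolfe conditions with $c_2\le1/(40Q)$. Then under either restart rule, Algorithm 1 returns an $\epsilon$-stationary point within*
$$5Q+\frac{25}{c_1}\cdot\frac{\Delta\,\bar L^{5/7}L_2^{1/7}}{\epsilon^{13/7}}$$
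*steps.*

*With restarts by decrease, $c_1=1/4$ and $c_2=1/(40Q)$, an admissible step always exists and can be found with $O(1+\log Q)$ function and gradient evaluations.*

*Proof.* Lemma 8 is hypothesis (i) of Lemma 2. For hypothesis (ii), let $n$ be quiet with $\gamma_n\le\epsilon/2$. Then $T_n\le2S$, and $1/W_n\le\epsilon^2/(4b)\le S/4$ because $Q^2\ge\bar L/b$. Proposition 1 therefore gives $|z|^2\le\frac92S$. By Lemma 7, we have $R\le PS$ and
$$\ell(z)\le P\,|z|\Big(\sum_{k<n}\frac{t_k^2}{\tau_k}\Big)^{1/2}\le3PS.$$
Inequalities (11) and (19) now give
$$\|\nabla f(\bar x_n)\|\le\frac\epsilon{\sqrt2}+\frac{15}2L_2P^2S^2\le\frac\epsilon{\sqrt2}+\frac3{4P}\le\epsilon.$$
The step bound follows from Lemma 2 and $K\le5Q$.

Under restarts by decrease, every step is taken from a quiet index with $\gamma_k>\epsilon/2$, so $\|p_k\|\le P$. With $c_1=1/4$ we have $4\Gamma=S$. By (19), Lemma 3 applies, and we take $i=\lceil\log_6(40Q)\rceil$. ∎

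## 5 Why an output rule is needed

One might hope to remove line 3 of Algorithm 1 and wait for an iterate with small gradient. Under restarts by count, this loses the acceleration for every choice of parameters, even on convex quadratics. On such functions, exact line searches satisfy the strong Wolfe conditions whenever $c_1\le1/2$.

**Proposition 2.** *Let $K\ge1$, $b>0$ and $L_1\Delta\ge23\epsilon^2$. There is a convex quadratic with $L_1$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ for which the following holds. Run BFGS from $0$ with exact line searches, restarting from $bI$ every $K$ steps. Then every iterate in the first $L_1\Delta/(23\epsilon^2)$ steps has gradient norm greater than $\epsilon$.*

*Proof.* Let $\eta=23\epsilon^2/(L_1\Delta)\le1$. Let $M$ be the Laplacian of the path on vertices $0,\dots,K$, plus $\eta(e_0e_0^T+e_Ke_K^T)$. Define
$$f(x)=\frac{L_1}{10}M[x]+3\epsilon\,e_0^Tx.$$
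Since $0\prec M\preceq5I$, the gradient is $L_1$-Lipschitz. Since $M\succeq\eta e_0e_0^T$, we have $f(0)-\inf f\le45\epsilon^2/(2L_1\eta)\le\Delta$.

On a strictly convex quadratic, BFGS with exact line searches and a scalar initial matrix produces the conjugate gradient iterates (Nocedal and Wright, 2006, Theorem 6.4). So if a cycle starts with $g_0=\beta e_0$, then for $1\le k\le K$ the point $x_k$ minimizes $f$ over $x_0+\operatorname{span}\{e_0,\dots,e_{k-1}\}$.

The vector $u=-\sum_{i<k}(k-i)e_i$ lies in this span and satisfies $Mu=e_k-(1+\eta k)e_0$. Hence $g_k=\beta e_k/(1+\eta k)$. The next cycle starts from a multiple of $e_K$, and by symmetry it behaves in the same way. After $N$ steps in total, the gradient norm is at least $3\epsilon\exp(-\eta N)$. This exceeds $\epsilon$ for $N\le1/\eta$. ∎

Several questions remain open. We do not know whether the exponent $13/7$ is sharp, or whether a fixed $b$ together with fixed Wolfe constants already beats the exponent $2$. Our results do not cover L-BFGS with a sliding window or with an initial matrix rescaled at every step. Nor do they give BFGS the exponent $5/3$ that Carmon et al. (2017) obtain under Lipschitz third derivatives by exploiting negative curvature explicitly.

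## References

- D. Adil, B. Bullins, A. Sidford, C. Zhang (2025). Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.
- N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma (2017). Finding approximate local minima faster than gradient descent. *STOC*.
- D. G. Anderson (1965). Iterative procedures for nonlinear integral equations. *J. ACM* 12.
- Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford (2017). "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. arXiv:1705.02766.
- Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford (2018). Accelerated methods for nonconvex optimization. *SIAM J. Optim.* 28.
- Y.-H. Dai (2002). Convergence properties of the BFGS algorithm. *SIAM J. Optim.* 13.
- L. Ding, Q. Jin, J. Yang, B. Zhou (2026). On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009.
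- C. He, X. Jiang (2026). Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917.
- R. Jiang, A. Mokhtari, F. Patitucci (2024). Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. arXiv preprint.
- Q. Jin, R. Jiang, A. Mokhtari (2024). Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. *NeurIPS*.
- D.-H. Li, M. Fukushima (2001). A modified BFGS method and its global convergence in nonconvex minimization. *J. Comput. Appl. Math.* 129.
- H. Li, Z. Lin (2023). Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR* 24.
- Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint.
- N. Marumo, A. Takeda (2023). Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073.
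- W. F. Mascarenhas (2004). The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.* 99.
- J. Nocedal, S. J. Wright (2006). *Numerical Optimization*, 2nd ed. Springer.
- M. J. D. Powell (1976). Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM–AMS Proceedings* 9.
- M. J. D. Powell (1987). Updating conjugate directions by the BFGS formula. *Math. Program.* 38.
- A. Rodomanov, Y. Nesterov (2022). Rates of superlinear convergence for classical quasi-Newton methods. *Math. Program.* 194.
- C. W. Royer, M. O'Neill, S. J. Wright (2020). A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.* 180.
- D. Scieur, A. d'Aspremont, F. Bach (2016). Regularized nonlinear acceleration. *NeurIPS*.
- A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets (2026). LongTails: Automated research in optimization. arXiv:2611.13872.
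- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin (2026). Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.
- D. Zhou (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
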